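# Limits of DAISI: Lower Bounds for Inverse Sampling with Exact Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

DAISI assimilates an observation by inverting each forecast member under a stationary generative prior and regenerating it with guidance. In practice, its bias is controlled by tuning the inversion time and the noise level. We study how far this can go when the prior, the guidance and the SDE solver are all exact. We first show that, under noise-free linear observations, the deterministic update can damage a *perfect* forecast. For full inversion and Gaussian priors of condition number $\kappa$, the worst-case loss caused by $m$ observations is $m(\pi^{-2}\log\kappa+O(1))$ modes. We then construct two linear-Gaussian families on which tuning cannot repair the filter. For linear advection with every second site observed exactly, every fixed tuning asymptotically keeps at least 23.7% of the mean squared error of an estimator that ignores the forecast. For a cascade of widely separated scales with one noisy sensor, every preset sequence of tunings leaves all but at most one scale at nearly climatological error. On both families, optimal interpolation with the same prior is better by an unbounded factor.

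## 1. Introduction

A filter has to correct a forecast where new data contradict it and keep the forecast where they do not. Under sparse observations the second task is essential, since most of what is known about the state was learned in earlier cycles.

Generative priors trained on a long simulation describe the climate of a system, but carry no information about its current state. Andrae et al. (2026) supply this information through *inverse sampling*. Their filter, DAISI, maps each forecast member to a latent variable with the unconditional backward SDE, and maps it back with the guided forward SDE. They note that the result is biased, and show experimentally that tuning the inversion time $t_{\min}$ and the noise level $\epsilon$ reduces the bias. Their Proposition E.1 shows that, at $t_{\min}=\epsilon=0$, the forecast information is conserved in the sense of relative entropy. They leave debiasing and more accurate guidance as future work.

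This raises the question of how good DAISI could become with perfect training, perfect guidance and the best tuning. A modest benchmark is optimal interpolation (OI), the classical update that applies one fixed, climatological Kalman gain (Kalnay, 2003). For Gaussian systems, OI and DAISI have access to exactly the same prior. We show that DAISI can miss this benchmark by an arbitrarily large factor. The cause is that a latent variable represents different states under the prior flow and under the posterior flow. Information can therefore be conserved and still be returned to the wrong modes.

### 1.1 Contributions

All results assume exact scores, exact guidance of strength one, and exact integration.

(i) **A rigidity theorem.** Consider noise-free coordinate observations and any Gaussian smoothing of a compactly supported prior. Deterministic DAISI preserves perfect forecasts at every inversion time if and only if the observed and unobserved variables are independent (Theorem 3.2).

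(ii) **A sharp law for the loss.** For Gaussian priors and $t_{\min}=\epsilon=0$, the worst-case number of modes lost per noise-free scalar observation lies between $\pi^{-2}\log\kappa-1$ and $\pi^{-2}\log\kappa+\frac13$. A point observation of a planar field with a $k^{-3}$ spectrum attains the leading term (Theorem 3.3).

(iii) **Lower bounds over all tunings.** On two linear-Gaussian families, cycled DAISI is worse than OI by an unbounded factor for every inversion time, noise schedule and ensemble size (Theorems 4.1 and 4.2).

## 2. Preliminaries

### 2.1 Data Assimilation

Except in Section 3.1, we consider the model

$$x_n=Ax_{n-1}+\omega_n,\qquad y_n=Hx_n+\nu_n,\qquad x_0\sim\mathbb P_\infty=\mathcal N(0,\Sigma).$$

Here $x_n\in\mathbb R^d$, the noises are independent centered Gaussians, $\nu_n$ has covariance $R$, and $\mathbb P_\infty$ is invariant with $\Sigma\succ0$. We allow $R=0$ when $H$ has full row rank. Conditioning on one observation gives $\mathbb P^y_\infty=\mathcal N(Ky,\Gamma)$, where

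$$K=\Sigma H^\top(H\Sigma H^\top+R)^{-1},\qquad \Gamma=\Sigma-KH\Sigma .$$

We use two reference estimators. The *forecast-free* estimator $Ky_n$ has mean squared error $\operatorname{tr}\Gamma$. *Optimal interpolation* is the recursion

$$m_n=Am_{n-1}+K(y_n-HAm_{n-1}).$$

All filters start from the true state $x_0$. The Bayesian filter is at least as accurate as OI.

### 2.2 Inverse Sampling with Stochastic Interpolants

DAISI uses the interpolant $z_t=(1-t)z_0+tz_1$ with $z_0\sim\mathcal N(0,I)$ (Albergo et al., 2025). A *tuning* consists of a time $t_{\min}\in[0,1)$ and a continuous schedule $\epsilon_t\ge0$. Put

$$u=\frac{z_t}{t},\qquad s=\Big(\frac{1-t}{t}\Big)^2,\qquad \eta(s)=\frac{t\,\epsilon_t}{1-t},$$

and let $S\in(0,\infty]$ be the value of $s$ at $t_{\min}$. Let $p_s$ and $p_s^y$ be the densities of $\mathbb P_\infty$ and $\mathbb P^y_\infty$ convolved with $\mathcal N(0,sI)$. Starting from a forecast member $u_0=\hat x$, the analysis step solves

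$$
\begin{aligned}
&\text{(Inverse sampling)} && \mathrm du=\tfrac12(\eta-1)\nabla\log p_s(u)\,\mathrm ds+\sqrt\eta\,\mathrm dW, && s:0\to S,\\
&\text{(Guided sampling)} && \mathrm du=\tfrac12(\eta+1)\nabla\log p^y_s(u)\,|\mathrm ds|+\sqrt\eta\,\mathrm dW', && s:S\to0,
\end{aligned}\tag{1}
$$

and returns the endpoint $x'$ (see Appendix A). For linear-Gaussian models, the moment-matching guidance of Rozet et al. (2024), which DAISI uses, gives exactly this drift.

Each of the $J\ge1$ members is forecast and updated with its own independent noise. We write $\bar x_n$ for the ensemble mean after the analysis. A tuning is *fixed* if it is the same at every step. A *preset sequence* of tunings may depend on $n$ and on the model, but not on the realized data.

## 3. The Analysis Step

For a Gaussian prior, (1) is linear. Let $P_\mu$ and $Q_\lambda$ be the spectral projections of $\Gamma$ and $\Sigma$. The following lemma collects what we use about a tuning.

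**Lemma 3.1.** *For every tuning,*

$$x'=M\hat x+Gy+\zeta,\qquad M=\sum_{\mu,\lambda}c(\mu,\lambda)P_\mu Q_\lambda,\qquad G=(I-b(\Gamma))K,$$

*where $\zeta$ is independent centered Gaussian noise and $b:[0,\infty)\to[0,1]$ is nondecreasing with $b(0)=0$. Moreover:*

1. *$0\le c(\mu,\lambda)\le b(\mu)+\sqrt{\mu/\lambda}$.*
2. *$\|M\|\le1$ in the Euclidean operator norm.*
3. *If $0<\mu'<\mu$ and $\beta=b(\mu')>0$, then $1-b(\mu)\le(\mu'/\mu)\,\beta^{-2}\log(1/\beta)$.*
4. *If $t_{\min}=\epsilon=0$, then $x'=Ky+\Gamma^{1/2}\Sigma^{-1/2}\hat x$.*

By comparison, OI returns $Ky+\Gamma\Sigma^{-1}\hat x$.

### 3.1 Does DAISI keep a correct forecast?

Suppose the forecast equals the truth and the observation is noise-free. There is then nothing to correct, and OI leaves the forecast unchanged.

Write $x=(x_o,x_u)$, where $x_o$ is observed and $x_u$ is not. Any noise-free linear observation takes this form after a rotation. Let $T_S(x)$ be the output of (1) with $\epsilon=0$, forecast $x$ and observation $x_o$.

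**Theorem 3.2.** *Let $\mathbb P_\infty=\mathbb P_0*\mathcal N(0,\tau I)$, where $\mathbb P_0$ has compact support and $\tau>0$, and let $p$ be its density. For each $x$, as $S\to0$,*

$$T_S(x)=x-\frac{S^2}{4}\Big(0,\ \nabla_{x_u}\frac{\Delta_{x_o}\sqrt p}{\sqrt p}(x)\Big)+O(S^3).\tag{2}$$

*If $x_o$ and $x_u$ are independent under $\mathbb P_\infty$, then $T_S$ is the identity for all $S\in(0,\infty)$. Otherwise, for every $S\in(0,\infty)$ outside a set that is finite in each bounded interval, $T_S(x)\ne x$ for almost every $x$.*

The proof is in Appendix B. The class includes the invariant law of any bounded dynamics with additive isotropic Gaussian noise. Within it, the truth is preserved at every inversion time only when the observation says nothing about the unobserved variables. Up to a constant, the ratio in (2) is the quantum potential of Bohm (1952), taken in the observed variables.

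### 3.2 How much of the forecast is lost?

Take $\hat x=x\sim\mathcal N(0,\Sigma)$, $y=Hx$ and $t_{\min}=\epsilon=0$, and define

$$\mathcal L(\Sigma,H)=\tfrac12\,\mathbb E\,\big|\Sigma^{-1/2}(x'-x)\big|^2 .$$

Replacing $r$ principal components of $x$ by independent climatological draws gives the value $r$. We therefore call $\mathcal L$ the number of lost modes.

**Theorem 3.3.** *For every $m\ge1$ and $\kappa>1$,*

$$m\Big(\frac{\log\kappa}{\pi^2}-1\Big)\ \le\ \sup\mathcal L(\Sigma,H)\ \le\ m\Big(\frac{\log\kappa}{\pi^2}+\frac13\Big).$$

*The supremum is over all dimensions $d$, all $\Sigma$ with condition number at most $\kappa$, and all $H\in\mathbb R^{m\times d}$ of rank $m$.*

*Moreover, fix $D\ge1$ and let $N$ be odd. Let $\Sigma$ be the stationary covariance on $(\mathbb Z/N\mathbb Z)^D$ with Fourier eigenvalues $(1+|k|^2)^{-D}$, $|k|_\infty<N/2$, and let $H$ evaluate the field at one site. Then $\mathcal L=(1+o(1))\,\pi^{-2}\log\kappa(\Sigma)$ as $N\to\infty$.*

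The proof is in Appendix C. The extremal fields have energy spectrum $k^{-2}$ on the line and $k^{-3}$ in the plane. For these fields, a point observation determines one degree of freedom and corrupts a number of others that diverges with the resolution. In each fixed dimension, $K$ and $\Gamma^{1/2}$ are continuous at $R=0$. The loss therefore persists under small observation noise, where the relative entropy identity of Andrae et al. applies.

### 3.3 Conditional Inversion

A known construction avoids this loss. For each member, simulate an observation $\hat y$ from $\hat x$. Invert with the flow guided by $\hat y$, and regenerate with the flow guided by $y$. This is the composed map of Spantini et al. (2022), with the stationary prior in place of the forecast law.

At $t_{\min}=\epsilon=0$ and for a Gaussian prior, this gives

$$x'=Ky+\Gamma^{1/2}\Gamma^{-1/2}(\hat x-K\hat y)=\hat x+K(y-\hat y),$$

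with inversion on the range of $\Gamma$ when $R=0$. This is the perturbed-observation update (Burgers et al., 1998) with the OI gain. The deviations of the members from $m_n$ are independent copies of $x_n-m_n$. Hence the ensemble mean has exactly $1+1/J$ times the mean squared error of OI, and the gaps in Section 4 are due to the unconditional inversion.

### 3.4 Related Works

Closest to our setting, Andrae et al. (2026) identify the bias of DAISI and study it through limiting cases and experiments. Their follow-up on windowed inversion (Wikingsson et al., 2026) remarks that unconditional inversion does not in general leave the posterior invariant. To our knowledge, neither the size of the loss nor a lower bound over all tunings was known. Morzfeld and Hodyss (2026) use a fully observed linear system to quantify the cost of a static diffusion prior without memory, which corresponds to our forecast-free estimator.

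Composing two probability flows through a shared latent space goes back at least to Su et al. (2023), and explicit Gaussian solutions of diffusion samplers are standard (Pierret and Galerne, 2025). Chewi et al. (2026) bound the change in the flow map when its target is perturbed. Xu et al. (2026) and Burns and Fridovich-Keil (2026) study failures caused by approximate guidance, which is absent here.

Finally, logarithmic effects of scale separation appear in other problems. Giapitzakis et al. (2026) use Gaussians with geometrically spaced eigenvalues to accumulate score errors. Shumeli et al. (2022) approximate low-rank updates of matrix square roots. A logarithm with a factor $\pi^{-2}$ also occurs in Anderson's orthogonality catastrophe (Gebert et al., 2016), which concerns spectral projections. Our proofs do not use these results.

## 4. Examples

The loss in Section 3.1 disappears as $t_{\min}\to1$, so one might hope to tune it away. The examples below rest on the following trade-off.

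**Effect of $t_{\min}$.** The observation enters through $(I-b(\Gamma))K$. A gain close to $K$ requires $b$ to be small at the large eigenvalues of $\Gamma$. Since $b$ is nondecreasing, it is then small at all of them.

**Effect of $\epsilon$.** When $b$ is small, Lemma 3.1(1) bounds $c(\mu,\lambda)$ by approximately $\sqrt{\mu/\lambda}$, its value under full deterministic inversion. Noise can only reduce these coefficients.

### 4.1 Linear Advection

Consider a ring with an even number $d\ge4$ of sites. Let $(Ux)_j=x_{j+1}$ and

$$\Sigma^{-1}=(2+d^{-2})I-U-U^\top,\qquad x_n=\sqrt{1-q}\;Ux_{n-1}+\sqrt q\,\xi_n,\qquad \xi_n\sim\mathcal N(0,\Sigma),$$

where $q\in(0,1)$. This is a Gaussian Markov field, correlated over the whole domain and carried by a constant wind. The even sites are observed without noise.

**Theorem 4.1.** *Optimal interpolation satisfies $\mathbb E|m_n-x_n|^2\le(\sqrt q+2/d)\operatorname{tr}\Gamma$ for all $n$. If $d\to\infty$ with $qd\to\infty$, then*

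$$\liminf_{d\to\infty}\ \inf\ \liminf_{n\to\infty}\frac{\mathbb E|\bar x_n-x_n|^2}{\operatorname{tr}\Gamma}\ \ge\ \frac4\pi\Big(\sqrt2+\log\big(1-\tfrac1{\sqrt2}\big)\Big)=0.237\ldots,$$

*where the infimum is over all fixed tunings and all ensemble sizes.*

The proof is in Appendix D. For example, take $q=d^{-1/2}$. Relative to ignoring the forecast, the root mean squared error of OI tends to zero, while that of the best-tuned DAISI stays above $0.48$ for large $d$.

### 4.2 Shell Cascade

In the second example, nearly all forecast skill is lost. For $d\ge2$ and small $\theta>0$, index the shells by $j=0,\dots,d-1$ and set

$$x_{n,0}=\xi_n,\qquad x_{n,j}=\theta^2x_{n-1,j-1}\quad(j\ge1),\qquad y_n=\sum_{j=0}^{d-1}\theta^{-j}x_{n,j}+\theta^d\nu_n,$$

with independent standard Gaussians $\xi_n,\nu_n$. Forcing enters at the largest scale and moves down one shell per step. The invariant covariance is $\Sigma=\operatorname{diag}(\theta^{4j})$.

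The *normalized error* of an estimator in shell $j$ is its mean squared error divided by $\theta^{4j}$. The climatological mean has normalized error one.

**Theorem 4.2.** *There are absolute constants $C,\theta_0>0$ such that the following hold for all $d\ge2$, $\theta\le\theta_0$, $n\ge d$ and $J\ge1$.*

1. *OI has normalized error at most $4\theta^2$ in every shell, and $\mathbb E|m_n-x_n|^2\le C\theta^2\operatorname{tr}\Gamma$.*
2. *For every fixed tuning, $\bar x_n$ has normalized error at least $1-C\theta$ in every shell $j\ge1$.*
3. *For every preset sequence of tunings, $\bar x_n$ has normalized error at least $1-C^d\theta$ in all but at most one shell, and $\mathbb E|\bar x_n-x_n|^2\ge(1-C\theta)\operatorname{tr}\Gamma$.*

The proof is in Appendix E. The leading constant in the last bound cannot be improved for any linear-Gaussian model. Taking $t_{\min}=0$ and letting $\epsilon,J\to\infty$ recovers the forecast-free estimator, whose error is $\operatorname{tr}\Gamma$.

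## 5. Conclusions

Unconditional inversion can damage a correct forecast even when every component of DAISI is exact. For Gaussian priors, noise-free observations and full deterministic inversion, we determined the worst-case damage to within $4/3$ of a mode per observation. On two linear-Gaussian families, no choice of $t_{\min}$ and $\epsilon$ comes within a constant factor of optimal interpolation. Conditioning the inversion on a simulated observation closes both gaps.

## 6. Limitations & Future Work

We do not cover guidance strengths other than one, tunings chosen from the realized data, or priors over time windows. Theorem 4.1 assumes noise-free observations and a fixed tuning, and we do not claim that its constant is optimal. The prior in Theorem 4.2 is very ill-conditioned. These worst-case results are compatible with the good performance that Andrae et al. report on nonlinear systems.

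We also use the isotropic latent noise of the original method. Whitening a Gaussian prior removes the loss in Theorem 3.3. Standardizing each variable separately does not suffice, since all sites in Section 4.1 already have equal variance. The accuracy of conditional inversion for non-Gaussian systems remains open.

## A. Details on the Gaussian Update

### A.1 Change of variables

Put $\gamma_t=(1-t)/t$. The score of the interpolant is $t^{-1}\nabla\log p_s(z/t)$, and its drift is $z/t$ plus $\gamma_t$ times the score (Andrae et al., 2026, Appendix B). The forward and backward SDEs add $\pm\epsilon_t$ times the score and have noise $\sqrt{2\epsilon_t}\,\mathrm dW$. For $u=z/t$ they read

$$\mathrm du=t^{-2}(\gamma_t\pm\epsilon_t)\nabla\log p_s(u)\,\mathrm dt+t^{-1}\sqrt{2\epsilon_t}\,\mathrm dW_t .$$

Exact guidance replaces $p_s$ by $p_s^y$. Substituting $\mathrm ds=-2\gamma_tt^{-2}\mathrm dt$ gives (1).

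### A.2 Proof of Lemma 3.1

First let $S<\infty$. The two scores are $-(\Sigma+s)^{-1}u$ and $-(\Gamma+s)^{-1}(u-Ky)$. Solving (1) gives

$$x'=Ky+b(\Gamma)\big(a(\Sigma)\hat x-Ky\big)+\zeta,$$

where

$$a(\lambda)=\sqrt{\frac{\lambda+S}{\lambda}}\,\delta(\lambda),\qquad b(\mu)=\sqrt{\frac{\mu}{\mu+S}}\,\delta(\mu),\qquad \delta(\lambda)=\exp\Big(-\int_0^S\frac{\eta(s)\,\mathrm ds}{2(\lambda+s)}\Big).$$

The function $\delta$ is nondecreasing with values in $[0,1]$. Set $c(\mu,\lambda)=b(\mu)a(\lambda)$. Claim 1 follows from $a(\lambda)\le1+\sqrt{S/\lambda}$ and $b(\mu)\le\sqrt{\mu/S}$.

Since $\Gamma\preceq\Sigma$ and inversion reverses the matrix order, $\Gamma(\Gamma+S)^{-1}\preceq\Sigma(\Sigma+S)^{-1}$. Hence

$$\big\|[\Gamma(\Gamma+S)^{-1}]^{1/2}[\Sigma(\Sigma+S)^{-1}]^{-1/2}\big\|\le1 .$$

Multiplying by the contractions $\delta(\Gamma)$ on the left and $\delta(\Sigma)$ on the right proves claim 2.

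For claim 3, note that $-\log b(\mu)=\int_0^S\frac{1+\eta}{2(\mu+s)}\,\mathrm ds$. Since $\beta^2\le\mu'/(\mu'+S)$, every $s\le S$ satisfies

$$\frac{\mu'+s}{\mu+s}\le\frac{\mu'+S}{\mu}\le\frac{\mu'}{\mu\beta^2}.$$

Therefore $1-b(\mu)\le-\log b(\mu)\le(\mu'/\mu)\beta^{-2}\log(1/\beta)$.

In the original time variable, the SDEs are linear with coefficients continuous at $t=0$. The case $t_{\min}=0$ is thus the limit $S\to\infty$, in which $b=0$ and $c(\mu,\lambda)=\sqrt{\mu/\lambda}\,\delta(\mu)\delta(\lambda)$. Claims 1 and 2 pass to the limit, claim 3 is vacuous, and claim 4 is the case $\delta=1$. ∎

## B. Proof of Theorem 3.2

**Regularity.** Let $\Psi_S$ be the flow of $u'=-\frac12\nabla\log p_s(u)$ from $0$ to $S$. Let $\Psi_S^{x_o}$ be the corresponding flow on the unobserved variables for the conditional law of $x_u$ given $x_o$.

The smoothed posterior is the product of $\mathcal N(x_o,sI)$ and the smoothed conditional law. The guided flow therefore splits into two blocks, and

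$$T_S(x)=\Big(x_o,\ (\Psi_S^{x_o})^{-1}\big([\Psi_S(x)]_u\big)\Big).$$

Both flows come from Gaussian mixtures with compactly supported mixing measures. Their vector fields grow at most linearly and are jointly real analytic in $(s,u,x_o)$ for $s>-\tau$. The flows are thus global analytic diffeomorphisms, and the formula above is analytic on $(-\tau,\infty)\times\mathbb R^d$.

If $p$ is a product, then $[\Psi_S(x)]_u=\Psi_S^{x_o}(x_u)$, so $T_S$ is the identity.

**Expansion.** Put $\ell=\log p_s$. The heat equation gives $\partial_s\ell=\frac12(\Delta\ell+|\nabla\ell|^2)$. Along the flow,

$$u''=-\tfrac12\nabla\partial_s\ell+\tfrac14\nabla^2\ell\,\nabla\ell=-\tfrac12\nabla\big(\tfrac12\Delta\ell+\tfrac14|\nabla\ell|^2\big)=-\tfrac12\nabla\frac{\Delta\sqrt{p_s}}{\sqrt{p_s}} .$$

Write $B_o=\Delta_{x_o}\sqrt p/\sqrt p$ and $B_u=\Delta_{x_u}\sqrt p/\sqrt p$. The conditional density is proportional to $p(x_o,\cdot)$, so

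$$
\begin{aligned}
[\Psi_S(x)]_u&=x_u-\tfrac S2\nabla_{x_u}\log p-\tfrac{S^2}4\nabla_{x_u}(B_o+B_u)+O(S^3),\\
\Psi_S^{x_o}(x_u)&=x_u-\tfrac S2\nabla_{x_u}\log p-\tfrac{S^2}4\nabla_{x_u}B_u+O(S^3).
\end{aligned}
$$

The Jacobian of $\Psi_S^{x_o}$ is $I+O(S)$, and (2) follows.

**Rigidity.** Suppose that $\nabla_{x_u}B_o\equiv0$. We apply the classical uniqueness argument for positive ground states.

For two values of $x_u$, let $f$ and $g$ be the corresponding functions $\sqrt{p(\cdot,x_u)}$. Both are positive and square integrable, and $\Delta f/f=\Delta g/g$. Hence $h=g/f$ satisfies $\operatorname{div}(f^2\nabla h)=0$. Testing against $\chi^2h$, for a smooth cutoff $\chi$, and using Cauchy–Schwarz gives

$$\int\chi^2f^2|\nabla h|^2\le4\int g^2|\nabla\chi|^2 .$$

Let $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$. Then $h$ is constant. All sections $p(\cdot,x_u)$ are therefore proportional, and $p$ is a product.

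Consequently, if $p$ is not a product, (2) provides a point $x^*$ at which the analytic function $S\mapsto T_S(x^*)-x^*$ is not identically zero. It has finitely many zeros in each bounded subset of $[0,\infty)$. For any other $S$, the function $x\mapsto T_S(x)-x$ is analytic and not identically zero, so its zero set is Lebesgue null. ∎

## C. Proof of Theorem 3.3

### C.1 An integral formula

Let $V=\Sigma^{-1/2}\Gamma^{1/2}$ and $\Pi=\Sigma^{-1/2}KH\Sigma^{1/2}$. Then $\Pi$ is an orthogonal projection of rank $m$, and $VV^\top=I-\Pi$. In particular, $\Pi V=0$. By Lemma 3.1(4), the update maps the whitened state $z=\Sigma^{-1/2}x$ to $(\Pi+V)z$. Thus

$$\mathcal L=\tfrac12\|V-(I-\Pi)\|_F^2=\operatorname{tr}(I-V)-m .$$

The integral representation of the square root and the Woodbury identity give

$$\Sigma^{1/2}-\Gamma^{1/2}=\frac1\pi\int_0^\infty\sqrt t\,\big[(\Gamma+t)^{-1}-(\Sigma+t)^{-1}\big]\,\mathrm dt,$$

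$$(\Gamma+t)^{-1}-(\Sigma+t)^{-1}=\frac1t(\Sigma+t)^{-1}\Sigma H^\top\big[H\Sigma(\Sigma+t)^{-1}H^\top\big]^{-1}H\Sigma(\Sigma+t)^{-1}.$$

Define

$$\psi(u)=\frac1{2\cosh(u/2)},\qquad W_\lambda=\sqrt\lambda\,HQ_\lambda H^\top\succeq0,\qquad F_r(u)=\sum_\lambda\psi(u-\log\lambda)^r\,W_\lambda\quad(r=1,2).$$

For $t=e^u$ we have $\psi(u-\log\lambda)=\sqrt{\lambda t}/(\lambda+t)$. Hence $F_1=\sqrt t\,H\Sigma(\Sigma+t)^{-1}H^\top\succ0$ and $F_2=t\,H\Sigma^{3/2}(\Sigma+t)^{-2}H^\top$. Multiplying the integral by $\Sigma^{-1/2}$ and taking traces yields

$$\mathcal L+m=\frac1\pi\int_{\mathbb R}\operatorname{tr}\big(F_1(u)^{-1}F_2(u)\big)\,\mathrm du .\tag{3}$$

We will use $\int\psi=\pi$, $\int\psi^2=1$, $\psi\le\frac12$ and $|\psi'|\le\psi/2$.

### C.2 Upper bound

The main step expresses $\psi^2$ linearly in translates of $\psi$:

$$\psi(u)^2=\frac{\psi(u)}\pi+\int_0^\infty\big[2\psi(u)-\psi(u+h)-\psi(u-h)\big]\,w(h)\,\mathrm dh,\qquad w(h)=\frac1{4\pi\sinh^2(h/2)}.\tag{4}$$

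To verify this, put $c=\cosh(u/2)$ and $v=h/2$. The bracket equals $1/c-c\cosh v/(c^2+\sinh^2v)$. By partial fractions, the integral is

$$\frac1{2\pi c}\int_0^\infty\Big[\frac{1-\cosh v}{\sinh^2v}+\frac{\cosh v}{c^2+\sinh^2v}\Big]\mathrm dv=\frac1{2\pi c}\Big(-1+\frac\pi{2c}\Big)=\psi^2-\frac\psi\pi .$$

By linearity, (4) also holds with $F_2$ in place of $\psi^2$ and $F_1$ in place of $\psi$.

Let $\varphi=\log\det F_1$. The matrix $X=F_1(u)^{-1}F_1(u\pm h)$ has positive eigenvalues, so $m-\operatorname{tr}X\le-\log\det X$. Therefore

$$\operatorname{tr}(F_1^{-1}F_2)(u)\le\frac m\pi+\int_0^\infty\big[2\varphi(u)-\varphi(u+h)-\varphi(u-h)\big]\,w(h)\,\mathrm dh .$$

The function $\varphi$ is smooth, and $|\varphi'|\le m/2$ because $-F_1/2\preceq F_1'\preceq F_1/2$. In particular, the last integral converges absolutely, locally uniformly in $u$.

Let $u_-$ and $u_+$ be the logarithms of the smallest and largest eigenvalues of $\Sigma$. The integral of the last bracket over $[u_-,u_+]$ telescopes to

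$$\int_0^h\big[\varphi(u_-+r)-\varphi(u_-+r-h)\big]\mathrm dr-\int_0^h\big[\varphi(u_++r)-\varphi(u_++r-h)\big]\mathrm dr\ \le\ mh^2 .$$

Since $\int_0^\infty h^2w(h)\,\mathrm dh=\pi/3$, we obtain

$$\int_{u_-}^{u_+}\operatorname{tr}(F_1^{-1}F_2)\,\mathrm du\le m\Big(\frac{\log\kappa}\pi+\frac\pi3\Big).$$

At distance $r$ from $[u_-,u_+]$ we have $F_2\preceq\psi(r)F_1$. The two tails thus contribute at most $m\pi$ in total. Substitution into (3) proves the upper bound.

### C.3 Sharpness

Let $m=1$ and $h=(\log\kappa)/(d-1)$. Take $\Sigma=\operatorname{diag}(e^{ih})_{i=0}^{d-1}$, and choose the entries of $H$ so that every $W_\lambda$ equals $h$. Since $\psi$ is unimodal,

$$F_1\le\int\psi+h\max\psi=\pi+h/2,\qquad\text{while}\qquad\int F_2=dh\ge\log\kappa .$$

By (3), $\mathcal L+1\ge\log\kappa/(\pi(\pi+h/2))$. Letting $d\to\infty$ gives the lower bound for $m=1$. Direct sums give it for every $m$.

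For the power-law field, put $\lambda_k=(1+|k|^2)^{-D}$. After rescaling $H$, each wavevector contributes the weight $\sqrt{\lambda_k}$. Let $\sigma_D$ be the area of the unit sphere in $\mathbb R^D$. With $t=e^u$,

$$F_1(u)\le\sqrt t\sum_{k\in\mathbb Z^D}\frac1{1+t|k|^{2D}}\ \xrightarrow[t\to0]{}\ \int_{\mathbb R^D}\frac{\mathrm dk}{1+|k|^{2D}}=\frac{\pi\sigma_D}{2D}.$$

Given $\delta>0$, there is thus a $t_0>0$, independent of $N$, such that $F_1\le(1+\delta)\pi\sigma_D/(2D)$ for $t\le t_0$. Also,

$$\int_{-\infty}^{\log t_0}F_2\,\mathrm du=\sum_{|k|_\infty<N/2}\sqrt{\lambda_k}\,\frac{t_0}{\lambda_k+t_0}=(1+o(1))\,\sigma_D\log N .$$

Hence $\mathcal L+1\ge(1+o(1))\,2D\log N/((1+\delta)\pi^2)$. Since $\log\kappa(\Sigma)=2D\log N+O(1)$ and $\delta$ is arbitrary, this matches the upper bound. ∎

## D. Proof of Theorem 4.1

Given the even sites, the odd sites are independent with variance $\mu=(2+d^{-2})^{-1}$ and mean $\mu(x_{j-1}+x_{j+1})$. Thus $\Gamma$ is $\mu$ times the projection onto the odd sites, and $\operatorname{tr}\Gamma=\mu d/2$. Both filters reproduce the even sites exactly. Write $b=b(\mu)$.

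### D.1 Fourier coordinates

There are $d/2$ frequencies $\phi\in(2\pi/d)\mathbb Z\cap(-\pi/2,\pi/2]$. For each, restrict $j\mapsto\sqrt{2/d}\,e^{ij\phi}$ to the even sites and to the odd sites. These vectors form an orthonormal basis.

Fix $\phi$, and let $p$ and $w$ be the even and odd coefficients of a state. Put

$$g=2\mu\cos\phi\in[0,1),\qquad X=\sqrt{1+g},\qquad Y=\sqrt{1-g}.$$

The shift $U$ maps $(p,w)$ to $e^{i\phi}(w,p)$, and the conditional mean of $w$ is $gp$. The Fourier coefficients $(w+p)/\sqrt2$ and $v=(w-p)/\sqrt2$ diagonalize $\Sigma$, with variances $\mu/Y^2$ and $\mu/X^2$.

### D.2 Optimal interpolation

The OI error in $w$ satisfies $e_n=-g\sqrt{1-q}\,e^{i\phi}e_{n-1}+\text{noise}$, where the noise is independent of $e_{n-1}$ and has variance $q\mu$. Since $e_0=0$ and $g\le\cos\phi$,

$$\frac{\mathbb E|e_n|^2}\mu\le\frac q{1-(1-q)\cos^2\phi}.$$

The right side is unimodal on $(-\pi/2,\pi/2]$, with maximum $1$ and mean $\sqrt q$. Its average over the $d/2$ frequencies is therefore at most $\sqrt q+2/d$.

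### D.3 DAISI

**Large $b$.** At an odd site $j$, the fresh model noise contributes

$$\sqrt q\,\big[(\xi_n-KH\xi_n)_j+b\,(KH\xi_n)_j\big]$$

to $x_{n,j}-\bar x_{n,j}$, independently of all other terms. Its variance is $q[\mu+b^2(\Sigma_{jj}-\mu)]\ge qb^2\Sigma_{jj}$. The constant Fourier mode alone gives $\Sigma_{jj}\ge d$. If $b^2\ge1/(qd)$, the total error is therefore at least $d/2\ge\operatorname{tr}\Gamma$, and we are done.

**Small $b$.** It remains to treat $b\le(qd)^{-1/2}$, where we may assume $(qd)^{-1/2}\le\frac12$. Let $c_X=c(\mu,\mu/X^2)$ and $c_Y=c(\mu,\mu/Y^2)$. By Lemma 3.1,

$$0\le c_X\le X+b,\qquad 0\le c_Y\le Y+b .$$

Up to noise independent of the truth, the ensemble mean satisfies

$$\bar w_n=(1-b)g\,p_n+\sqrt{1-q}\,e^{i\phi}\Big[\frac{c_X+c_Y}2\,p_{n-1}+\frac{c_Y-c_X}2\,\bar w_{n-1}\Big].$$

Write $^*$ for complex conjugation. Set $\gamma=\mathbb E[w_nv_n^*]=-\mathbb E[p_nv_n^*]=\mu/(\sqrt2X^2)$ and $r_n=\mathbb E[\bar w_nv_n^*]/\gamma$. Since $v_n$ equals $-\sqrt{1-q}\,e^{i\phi}v_{n-1}$ plus fresh noise,

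$$r_n=-(1-b)g+\frac{1-q}2\big[c_X+c_Y+(c_X-c_Y)\,r_{n-1}\big].$$

Both $c_X$ and $c_Y$ lie in $[0,2)$, so $r_n$ converges to a limit $r$. With $z=(1-q)c_X\le X+b$,

$$1-r=\frac{2\,[1+(1-b)g-z]}{2+(1-q)c_Y-z}.$$

If $X^2-X-2b>0$, then

$$1-r\ \ge\ \frac{2(X^2-b-z)}{2+Y+b-z}\ \ge\ \frac{2(X^2-X-2b)}{2-X+Y}.$$

The second step holds because $X^2-b\le2+Y+b$, which makes the middle expression nonincreasing in $z$. Cauchy–Schwarz against $v_n$ gives $\mathbb E|w_n-\bar w_n|^2\ge\mu|1-r_n|^2/(2X^2)$. In all cases, therefore,

$$\liminf_{n\to\infty}\frac{\mathbb E|w_n-\bar w_n|^2}\mu\ \ge\ \frac{2\,(X^2-X-2b)_+^2}{X^2(2-X+Y)^2}.\tag{5}$$

**The limit.** As $d\to\infty$, we have $b\to0$ and $g\to\cos\phi$, uniformly over the remaining tunings and all frequencies. Put $\alpha=\pi/4-|\phi|/2$. Then $X\to\cos\alpha+\sin\alpha$ and $Y\to\cos\alpha-\sin\alpha$. The right side of (5) converges uniformly to

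$$\frac12\Big(\frac{\cos\alpha}{1-\sin\alpha}-1\Big)^2=\frac12(\tan\vartheta-1)^2,\qquad \vartheta=\frac\pi4+\frac\alpha2 .$$

Its average over the frequencies tends to

$$\frac4\pi\int_{\pi/4}^{3\pi/8}(\tan\vartheta-1)^2\,\mathrm d\vartheta=\frac4\pi\Big[\tan\vartheta+2\log\cos\vartheta\Big]_{\pi/4}^{3\pi/8}=\frac4\pi\Big(\sqrt2+\log\big(1-\tfrac1{\sqrt2}\big)\Big).\qquad∎$$

## E. Proof of Theorem 4.2

All constants in this appendix are absolute, and $\theta\le1/10$ is sufficiently small. Put $\lambda_j=\theta^{4j}$ for $j<d$ and $Z=\sum_{j=0}^d\theta^{2j}$. Extending $\xi$ to negative times, we have

$$x_{n,j}=\theta^{2j}\xi_{n-j},\qquad y_n=\sum_{j<d}\theta^j\xi_{n-j}+\theta^d\nu_n,\qquad K_j=\theta^{3j}/Z,\qquad \Gamma=\Sigma-ZKK^\top .$$

In particular, $|K|\le1$. The dynamics matrix is $A=\theta^2L$, where $Le_j=e_{j+1}$ and $Le_{d-1}=0$.

### E.1 The posterior spectrum

**Lemma E.1.** *The eigenvalues of $\Gamma$ are $\mu_k=\theta^{4k+2}(1+O(\theta^2))$ for $0\le k<d$. Its unit eigenvectors $f_k$ satisfy*

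$$|f_k(j)|\le C\theta^{|j-k|},\qquad \sqrt{\mu_k/\lambda_j}\,|f_k(j)|\le C\theta^{|j-k-1|}.$$

*Proof.* Set $\lambda_d=0$. For $\mu\notin\{\lambda_0,\dots,\lambda_d\}$, the vector $(\Sigma-\mu)^{-1}K$ is an eigenvector with eigenvalue $\mu$ exactly when $ZK^\top(\Sigma-\mu)^{-1}K=1$. This condition is equivalent to $\sum_{j=0}^d\theta^{2j}/(\lambda_j-\mu)=0$.

For $\mu=c\,\theta^{4k+2}$ with $c\in[\frac12,2]$, multiplying this sum by $\theta^{2k}$ gives

$$\sum_{j\le k}\frac{\theta^{2(k-j)}}{1-\mu/\lambda_j}-\frac1c\sum_{j>k}\frac{\theta^{2(j-k-1)}}{1-\lambda_j/\mu}=1-\frac1c+O(\theta^2).$$

The intermediate value theorem provides a root with $c=1+O(\theta^2)$. These $d$ roots are distinct and exhaust the spectrum.

The entries of $f_k$ are proportional to $\theta^{3j}/(\lambda_j-\mu_k)$. Comparing them with $|f_k(k)|\le1$ gives

$$|f_k(j)|\le C\theta^{k-j}\quad(j\le k),\qquad |f_k(j)|\le C\theta^{3(j-k)-2}\quad(j>k).$$

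Both claims follow, using $\sqrt{\mu_k/\lambda_j}\le C\theta^{2(k-j)+1}$. ∎

In particular, $\operatorname{tr}\Gamma=\theta^2(1+O(\theta^2))$.

### E.2 A single step

For a tuning, put $\beta=b(\mu_1)$, and call the tuning *active* if $\beta\le\theta$. Define $\|x\|_*=\max_j(2\theta)^{-j}|x_j|$, and use the same notation for the induced operator norm.

**Lemma E.2.** *Every tuning satisfies $\|G\|_*\le C$ and $2\theta\|ML\|_*\le C(\beta+\theta)$. A tuning that is not active satisfies $|G|\le C\theta$.*

*Proof.* For every integer $k$,

$$\sum_{l\in\mathbb Z}\theta^{|l-k|}(2\theta)^l\le3(2\theta)^k.\tag{6}$$

By Lemma E.1, $|b(\Gamma)_{il}|\le C\sum_k\theta^{|i-k|}\theta^{|k-l|}$. Since $\|K\|_*\le1$, two applications of (6) give $\|G\|_*\le C$.

Next, $(ML)_{il}=M_{i,l+1}$ for $l<d-1$, and the last column of $ML$ vanishes. Lemmas 3.1(1) and E.1 give

$$|(ML)_{il}|\le C\sum_k\theta^{|i-k|}\Big(b(\mu_k)\,\theta^{|l+1-k|}+\theta^{|l-k|}\Big).$$

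For $k=0$, the first term in parentheses is bounded by the second. For $k\ge1$, we have $b(\mu_k)\le\beta$. Two applications of (6) give $\|ML\|_*\le C(\beta/(2\theta)+1)$.

Finally, if $\beta>\theta$, Lemma 3.1(3) gives $1-b(\mu_0)\le C\theta^2\log(1/\theta)\le C\theta$. With a suitable choice of sign, both $f_0$ and $K$ are within $C\theta$ of $e_0$. Since $\|I-b(\Gamma)\|\le1$, we conclude that $|G|\le1-b(\mu_0)+|K-f_0|\le C\theta$. ∎

### E.3 Lower bounds for the cycled filter

Let $M_n,G_n,\beta_n$ refer to the tuning at step $n$. Unrolling Lemma 3.1 gives

$$\bar x_n=\sum_{i=0}^{n-1}\theta^{2i}\,v_i\,y_{n-i}+\varrho_n,\qquad v_i=(M_nL)\cdots(M_{n-i+1}L)\,G_{n-i},$$

where $\varrho_n$ is independent of $(\xi_k)_{k\ge1}$.

Fix a shell $j$. Define coefficients $c_r$ and a test variable $\chi$ by

$$\sum_{r\ge0}c_rz^r=\Big(\sum_{r<d}\theta^rz^r\Big)^{-1}=\frac{1-\theta z}{1-\theta^dz^d},\qquad \chi=\sum_{r\ge0}c_r\,\xi_{n-j+r}.$$

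Then $\mathbb E[\chi y_k]=\mathbf 1\{k=n-j\}$, $\mathbb E[\chi\xi_{n-j}]=1$ and $\mathbb E\chi^2=(1+\theta^2)/(1-\theta^{2d})$. Since $n\ge d$, the variable $\chi$ is independent of $\varrho_n$. Hence

$$\mathbb E\big[\chi\,\theta^{-2j}(x_{n,j}-\bar x_{n,j})\big]=1-v_j(j).$$

By Cauchy–Schwarz, the normalized error in shell $j$ is at least

$$(1-C\theta^2)\,(1-v_j(j))^2.\tag{7}$$

Lemma 3.1(2) and Lemma E.2 give two bounds on this coefficient:

$$|v_j(j)|\le|G_{n-j}|,\qquad |v_j(j)|\le(2\theta)^j\|v_j\|_*\le C\prod_{i<j}C(\beta_{n-i}+\theta).\tag{8}$$

**Fixed tuning.** If the tuning is not active, the first bound in (8) is at most $C\theta$. If it is active, the second is at most $C(2C\theta)^j=O(\theta)$, uniformly in $j\ge1$. With (7), this proves part 2.

**Preset tunings.** Let $j_*$ be the smallest $j<d$ for which step $n-j$ is active, and put $j_*=d$ if there is none. For $j<j_*$, the first bound in (8) is at most $C\theta$. For $j>j_*$, the product in (8) has one factor at most $2C\theta$, and all its other factors are at most $2C$. After enlarging $C$, we get $|v_j(j)|\le C^d\theta$ for all $j\ne j_*$. With (7), this proves the first claim of part 3.

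**Total error.** Take $\chi'=\xi_{n-1}-\theta\xi_n$. For $k\le n$, we have $\mathbb E[\chi'y_k]=\mathbf 1\{k=n-1\}$. Since $|v_1|\le|K|\le1$,

$$\mathbb E\big[\chi'(\bar x_{n,0}-x_{n,0})\big]=\theta^2v_1(0)+\theta\ge\theta-\theta^2 .$$

Thus $\mathbb E|\bar x_n-x_n|^2\ge\theta^2(1-\theta)^2/(1+\theta^2)\ge(1-C\theta)\operatorname{tr}\Gamma$. This completes part 3.

### E.4 Optimal interpolation

Put $\Delta_{n,j}=\theta^{-2j}(x_{n,j}-m_{n,j})$, so that $\Delta_{0,j}=0$. The innovation is

$$\iota_n=\xi_n+\sum_{j=1}^{d-1}\theta^j\Delta_{n-1,j-1}+\theta^d\nu_n,$$

and the errors satisfy

$$\Delta_{n,0}=\xi_n-\iota_n/Z,\qquad \Delta_{n,j}=\Delta_{n-1,j-1}-\theta^j\iota_n/Z\quad(j\ge1).$$

We show by induction on $n$ that $\|\Delta_{n,j}\|_{L^2}\le2\theta$ for all $j$. Suppose this holds before time $n$. Then, for $1\le k\le n$,

$$\|\iota_k-\xi_k\|_{L^2}\le\frac{2\theta^2}{1-\theta}+\theta^2\le4\theta^2 .$$

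Since $1-1/Z\le\theta^2$, it follows that $\|\Delta_{k,0}\|_{L^2}\le5\theta^2$. Iterating the recursion for $\Delta_{n,j}$ back to shell $0$ or time $0$ gives

$$\|\Delta_{n,j}\|_{L^2}\le5\theta^2+(1+4\theta^2)\frac\theta{1-\theta}\le2\theta,$$

which closes the induction. Finally,

$$\mathbb E|m_n-x_n|^2\le25\theta^4+4\theta^2\sum_{j\ge1}\theta^{4j}\le26\,\theta^4\le C\theta^2\operatorname{tr}\Gamma .$$

This proves part 1. ∎
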